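\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\pisort}{\Pi_{\mathrm{sort}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rmc}{rmc}
\DeclareMathOperator*{\argmin}{argmin}

\title{Weight-Sharing Regularization via a Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty $\R(w)=\frac{1}{d-1}\sum_{i>j}|w_i-w_j|$ encourages a neural
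network to tie its weights. Shakerinava, Sohrabi, Ravanbakhsh and
Lacoste-Julien proved that its proximal mapping is the time-one map of an
ODE. Their proof determines the subdifferential of $\R$ and shows that it
grows as weights collide. We prove the theorem by differentiating one
potential function. The derivative is nonpositive because $\pm b\le|b|$ and
because a vector is ordered in the same way as its vector of ranks. Neither
the subdifferential nor the collisions need to be analyzed. We also give short
proofs of the same authors' search theorem and parallel running time.
\end{abstract}

\section{INTRODUCTION}

Convolutional networks have weight-sharing built in.
\citet{shakerinava2024} proposed to learn it, by penalizing a weight vector
$w\in\Real^d$, $d\ge2$, with
\[
  \R(w)=\frac{1}{d-1}\sum_{i>j}|w_i-w_j|.
\]
Each step of proximal gradient training then evaluates
\[
  \prox_{t\R}(x)=\argmin_{z\in\Real^d}
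  \Big(t\R(z)+\tfrac12\norm{z-x}^2\Big)
\]
for some $t\ge0$, where the norm is Euclidean.

Their main theorem describes this mapping dynamically. For a permutation
$\pi$, put $h_\pi(w)=\frac{1}{d-1}\sum_{r=1}^d(2r-d-1)\,w_{\pi_r}$, and let
$\pisort(w)$ consist of the $\pi$ with $w_{\pi_1}\le\dots\le w_{\pi_d}$.
Theorem~3.3 of their paper states that a solution of the ordinary differential
equation (ODE)
\begin{equation}\label{eq:ode}
  \dot w=-\frac{1}{|\pisort(w)|}\sum_{\pi\in\pisort(w)}\nabla h_\pi
\end{equation}
satisfies $w(1)=\prox_\R(w(0))$. Our aim is a simpler proof of this statement.

\subsection{Contributions}

\begin{itemize}
\item We derive the theorem from one elementary inequality
(Lemma~\ref{lem:rank}) and one derivative, \eqref{eq:derivative}. The proof
covers every initial point, every time, and every absolutely continuous
solution. It does not use the subdifferential of $\R$, the persistence of
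ties, or the piecewise linearity of the trajectory.

\item We reprove the algorithmic results that \citet{shakerinava2024} build on
the theorem, namely their search theorem (Theorem~4.2 there) and their
$O(\log^3d)$ depth bound. Both follow from a formula that joins two solved
halves by clipping, and this gives depth $O(\log^2d)$. The tools in this part
are classical.
\end{itemize}

\subsection{Related Works}

\textbf{Weight-sharing regularization.}
The original proof writes $\R$ as a maximum of $d!$ linear functions and
obtains $\partial\R$ from the rule for the subdifferential of a maximum. It
argues that tied weights stay tied, and deduces that $\partial\R(w(t))$
increases with $t$. It then cuts the trajectory into finitely many straight
pieces, averages their velocities to get $w(0)-w(1)\in\partial\R(w(1))$, and
applies the subgradient optimality condition. Our proof replaces this whole
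chain. In particular, it never compares the order of the weights at two
different times.

\medskip\noindent\textbf{Clustered lasso.}
The path $t\mapsto\prox_{t\R}(x)$ is also that of one-dimensional convex
clustering. \citet{hocking2011} showed that its clusters never split, and
\citet{bachoc2023} verify a merging algorithm through a polyhedral description
of the clusters. \citet{lin2019} reduce $\prox_\R$ to isotonic regression,
whose connection with sticky particles is developed by \citet{brenier1998} and
\citet{natile2009}. Combining that reduction with that connection gives
another, longer, route to the theorem.

\medskip\noindent\textbf{Gradient flows.}
The gradient flow and the proximal path are known to agree for
one-dimensional total variation \citep{steidl2004}, for polyhedral seminorms
satisfying a condition called MINSUB \citep{burger2016}, and for
one-homogeneous functionals $J$ whose flow selects subgradients $q$ with
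$q\in\partial J(q)$ \citep{bungert2021}. The last work is the closest to ours.
Lemma~\ref{lem:rank} verifies its eigenvector condition for $\R$, and the idea
that this condition matters comes from these authors. To our knowledge, their
proofs also show that earlier subgradients belong to later subdifferentials.
We go from the condition to the conclusion directly, by adding one term to the
textbook potential for the $O(1/t)$ convergence rate of gradient methods
\citep[see][]{bansal2019}.

\medskip\noindent\textbf{Parallel algorithms.}
Isotonic regression amounts to taking the lower convex hull of a sequence of
partial sums \citep{barlow1972}. Hulls of sorted points can be found in depth
$O(\log d)$ \citep{goodrich1987}, and \citet{raikova2026} merges hulls to
solve isotonic regression on GPUs. Our depth bound is therefore not a record.
Our clipping formula expresses, in terms of slopes, the common-tangent merge
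of \citet{preparata1977}.

\subsection{Outline}

Section~\ref{sec:ranks} rewrites the ODE in terms of ranks and states the
inequality we need. Section~\ref{sec:prox} contains the main theorem, and
Section~\ref{sec:alg} the algorithmic results. Sections~\ref{sec:future}
and~\ref{sec:conclusion} close the paper. All proofs are in
Appendix~\ref{sec:proofs}; the main theorem needs only
\ref{pf:velocity}--\ref{pf:main}.

\section{RANKS AND $\R$}\label{sec:ranks}

With the convention $\sgn0=0$, define the \emph{rank vector} $g(a)$ of
$a\in\Real^d$ by
\begin{equation}\label{eq:g}
  g(a)_i=\frac{1}{d-1}\sum_{j=1}^d\sgn(a_i-a_j).
\end{equation}
Its entries are the usual mid-ranks, centered and scaled to lie in $[-1,1]$.

\begin{lemma}[Velocity]\label{lem:velocity}
The ODE \eqref{eq:ode} is $\dot w=-g(w)$.
\end{lemma}

\begin{lemma}[Rank inequality]\label{lem:rank}
For all $a,z\in\Real^d$,
\[
  \ip{g(a)}{z}\le\R(z),
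\]
with equality when $z=a$ and when $z=g(a)$.
\end{lemma}

The second case of equality is the one that drives the proof. It holds because
ranking a vector does not change the order of its entries.

\begin{example}
For $a=(5,0,0,2)$ we have $g(a)=\frac13(3,-2,-2,1)$. The two equalities read
$\ip{g(a)}{a}=\R(a)=\frac{17}{3}$ and $\norm{g(a)}^2=\R(g(a))=2$.
\end{example}

\section{PROXIMAL MAPPING OF $\R$}\label{sec:prox}

Since $g$ is discontinuous, trajectories have corners. By a \emph{solution} on
$[0,T]$ we mean an absolutely continuous curve that satisfies \eqref{eq:ode}
almost everywhere. This includes the piecewise linear trajectories of
\citet{shakerinava2024}.

\begin{theorem}[Proximal mapping of $\R$]\label{thm:main}
Every solution on $[0,T]$ satisfies
\[
  w(t)=\prox_{t\R}(w(0))\qquad(0\le t\le T).
\]
In particular, $w(1)=\prox_\R(w(0))$ for every solution on $[0,1]$.
\end{theorem}

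The proof fixes a competitor $z$, writes $x=w(0)$, and follows the potential
\begin{equation}\label{eq:potential}
  \Phi(t)=\Big(t\R(w(t))+\tfrac12\norm{w(t)-x}^2\Big)
  -\Big(t\R(z)+\tfrac12\norm{z-x}^2\Big)+\tfrac12\norm{w(t)-z}^2.
\end{equation}
It starts at $0$, so it is enough to show that it never increases. Without the
term $\frac12\norm{w-x}^2$, it is the textbook potential for a gradient flow,
which decreases at rate at least $t\norm{\dot w}^2$. The rank inequality shows
that the extra term grows at rate at most $t\norm{\dot w}^2$.

The theorem implies that solutions are unique. For existence, and for the
algorithms, we use the particle picture of \citet{shakerinava2024}. A
\emph{sticky system} consists of particles with positions
$x_1\le\dots\le x_n$, velocities $v_i$ and masses $m_i>0$. They move at
constant velocity, except that particles which meet form a permanent cluster
with the same total mass and momentum. Particles that start at the same point
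must have nonincreasing velocities from left to right, and they merge at time
$0$. There are at most $n-1$ collisions, so the motion is defined for all
time.

\begin{proposition}[Particles]\label{prop:particles}
If $x\in\Real^d$ is sorted, the sticky system with unit masses and velocities
$v_i=\frac{d+1-2i}{d-1}$ solves \eqref{eq:ode} with $w(0)=x$. By relabeling,
a solution exists from every initial point.
\end{proposition}

\section{ALGORITHMS FOR $\prox_\R$}\label{sec:alg}

To compute $\prox_\R$ it now suffices to sort, and then to find the positions
of a sticky system at time $1$. Put $y=x+v$, and for $u\in\Real^n$ let
\[
  c_r(y,u)=\sum_{i\le r}m_i(y_i-u_i),\qquad 0\le r\le n.
\]
We say that $u$ \emph{resolves} $y$ if $u$ is nondecreasing and
$c_r(y,u)\ge0$ for all $r$, with equality whenever $r=n$ or $u_r<u_{r+1}$.
These are the classical conditions for isotonic regression, and the next lemma
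is a finite form of the description of sticky particles by
\citet{brenier1998}.

\begin{lemma}[Final positions]\label{lem:final}
The vector of positions at time $1$ resolves $y$, and no other vector does.
\end{lemma}

\subsection{Clipping Algorithm}

Two resolved blocks can be joined by cutting the left one down, and raising
the right one up, to a common level that preserves the center of mass. Write
$b_+=\max(b,0)$, and write $a_{i:j}$ for $(a_i,\dots,a_j)$.

\begin{lemma}[Clipping]\label{lem:clip}
Let $1\le k<n$. Suppose $a_{1:k}$ resolves $y_{1:k}$ and $a_{k+1:n}$ resolves
$y_{k+1:n}$. The function
\[
  \varphi(\lambda)=\sum_{i\le k}m_i(a_i-\lambda)_+
  -\sum_{i>k}m_i(\lambda-a_i)_+
\]
has a zero in $[\min a,\max a]$. For any zero $\lambda$, the vector $y$ is
resolved by
\[
  u_i=\min(a_i,\lambda)\quad(i\le k),\qquad
  u_i=\max(a_i,\lambda)\quad(i>k).
\]
\end{lemma}

The algorithm returns a single entry unchanged. On a longer input it resolves
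the two halves in parallel, finds $\lambda$, and clips. We measure its cost on
a concurrent-read PRAM with $p$ processors and unit-cost arithmetic.

\begin{theorem}[Parallel time]\label{thm:parallel}
The mapping $\prox_\R$ can be computed with $O(d)$ memory in time
$O\big(\frac{d\log d}{p}+\log^2d\big)$.
\end{theorem}

This implies the bound $O\big(\frac{d\log^2d}{p}+\log^3d\big)$ of
\citet{shakerinava2024}.

\subsection{Search Collisions Algorithm}

The algorithm of \citet{shakerinava2024} joins the halves by a binary search.
The theorem that justifies this search also follows from clipping. Let $\avg$
denote the mass-weighted average, and let $\rmc(i)$ be the largest $j\ge i$
that minimizes $\avg(y_{i:j})$. Taking the largest minimizer corresponds to
counting a meeting at time exactly $1$ as a collision.

\begin{theorem}[Search]\label{thm:search}
Suppose $y_r\ge y_{r+1}$ holds for $r=k$ and for no other $r$. Then particles
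$k$ and $k+1$ lie in the same cluster $\{i^\star,\dots,j^\star\}$ at time $1$,
and for $i\le k$:
\begin{enumerate}
\item if $i<i^\star$, then $\rmc(i)=i$;
\item if $i\ge i^\star$, then $\rmc(i)>k$.
\end{enumerate}
\end{theorem}

\section{FUTURE WORK}\label{sec:future}

The proof of Theorem~\ref{thm:main} applies to any Lipschitz penalty and any
field $g$ that together satisfy Lemma~\ref{lem:rank}. It cannot cover all
weighted penalties $\sum_{i>j}C_{ij}|w_i-w_j|$, since on general graphs the
flow and the proximal path can differ \citep{kirisits2019}. Can the same
potential give useful bounds on the distance between them?

\section{CONCLUSION}\label{sec:conclusion}

Under the weight-sharing ODE, the velocity of each weight is minus its
centered rank. Ranks are ordered like the weights themselves, and this makes
the potential \eqref{eq:potential} nonincreasing. The identity between the
flow and the proximal mapping follows. Collisions enter only when one
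constructs or computes the trajectory.

\appendix
\section{PROOFS}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:velocity}}\label{pf:velocity}

\begin{proof}
If $i=\pi_r$, then $(d-1)(\nabla h_\pi)_i=(r-1)-(d-r)$. This counts $+1$ for
each index listed before $i$ and $-1$ for each index listed after it. Averaged
over $\pisort(w)$, an index $j\ne i$ contributes $\sgn(w_i-w_j)$: its side is
forced if $w_j\ne w_i$, and otherwise swapping $i$ and $j$ shows that both
sides occur equally often.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}

\begin{proof}
Pairing the terms $(i,j)$ and $(j,i)$ gives
\[
  \ip{g(a)}{z}=\frac{1}{d-1}\sum_{i>j}\sgn(a_i-a_j)(z_i-z_j)\le\R(z).
\]
Equality holds term by term if $z_i=f(a_i)$ for one nondecreasing function
$f$. Both $a$ and, by \eqref{eq:g}, $g(a)$ have this form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

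\begin{proof}
Write $x=w(0)$ and $g_t=g(w(t))$, so that $x-w(t)=\int_0^tg_s\,ds$. Since $\R$
is Lipschitz, $\R(w(t))$ is absolutely continuous. By Lemma~\ref{lem:rank},
the function $s\mapsto\R(w(s))-\ip{g_t}{w(s)}$ is minimized at $s=t$. Hence,
for almost every $t$,
\[
  \tfrac{d}{dt}\R(w)=\ip{g_t}{\dot w}=-\norm{g_t}^2=-\R(g_t).
\]
Fix $z\in\Real^d$. The potential \eqref{eq:potential} equals
$\Phi=t\big(\R(w)-\R(z)\big)+\ip{x-w}{z-w}$. Using $\ip{g_t}{w}=\R(w)$, we get
for almost every $t$
\begin{align}
  \dot\Phi
  &=\R(w)-\R(z)-t\R(g_t)+\ip{g_t}{z-w}+\ip{x-w}{g_t}\notag\\
  &=\big[\ip{g_t}{z}-\R(z)\big]
    +\int_0^t\big[\ip{g_s}{g_t}-\R(g_t)\big]\,ds.\label{eq:derivative}
\end{align}
Both brackets are nonpositive by Lemma~\ref{lem:rank}, so
$\Phi(t)\le\Phi(0)=0$ for all $t$. By \eqref{eq:potential}, $w(t)$ is the
unique minimizer of $z\mapsto t\R(z)+\frac12\norm{z-x}^2$.
\end{proof}

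\subsection{Proof of Proposition~\ref{prop:particles}}

\begin{proof}
Sticky particles never cross. By conservation of momentum, a cluster made of
particles $i,\dots,j$ has velocity
\[
  \avg(v_{i:j})=\frac{(d-j)-(i-1)}{d-1}.
\]
It has $d-j$ particles strictly to its right and $i-1$ strictly to its left,
so this is the value of $-g(w)$ on the cluster. The motion is piecewise
linear, and it satisfies $\dot w=-g(w)$ between collisions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:final}}

\begin{proof}
Let $u$ be the nondecreasing vector of positions at time $1$, and let $P_r(t)$
be the total momentum of the first $r$ particles. Then
\[
  c_r(y,u)=\int_0^1\Big(\sum_{i\le r}m_iv_i-P_r(t)\Big)\,dt.
\]
The particles in a collision arrive with velocities that are nonincreasing
from left to right, and leave with their weighted mean. So $P_r$ never
increases, and it changes only in a collision that involves both $r$ and
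$r+1$. No such collision occurs by time $1$ if $r=n$ or $u_r<u_{r+1}$. Thus
$u$ resolves $y$.

If $u'$ also resolves $y$, summation by parts gives
\[
  \sum_im_i(y_i-u_i)(u'_i-u_i)=-\sum_{r=1}^{n-1}c_r(y,u)\,(u'_{r+1}-u'_r)\le0.
\]
Adding the same inequality with $u$ and $u'$ exchanged yields
$\sum_im_i(u'_i-u_i)^2\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clip}}

\begin{proof}
The function $\varphi$ is continuous and
$\varphi(\min a)\ge0\ge\varphi(\max a)$, so a zero exists. The vector $u$ is
nondecreasing, and
\[
  c_r(y,u)=c_r(y,a)+c_r(a,u).
\]
By hypothesis, the first term is nonnegative and vanishes if $r\in\{k,n\}$ or
$a_r<a_{r+1}$. The second term has nonnegative increments up to $r=k$ and
nonpositive increments afterwards. It ends at $c_n(a,u)=\varphi(\lambda)=0$,
so it is nonnegative too.

Now suppose $u_r<u_{r+1}$. Then $r=k$ or $a_r<a_{r+1}$, so the first term
vanishes. Also $u_r<\lambda$ or $u_{r+1}>\lambda$. Since $u_i=a_i$ whenever
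$u_i\ne\lambda$, the vectors $u$ and $a$ agree on $1,\dots,r$ or on
$r+1,\dots,n$. In either case the second term vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parallel}}

\begin{proof}
Sort the input into $x$, take $v$ from Proposition~\ref{prop:particles}, run
the clipping algorithm on $y=x+v$ with unit masses, and undo the sort. The
output is correct by Theorem~\ref{thm:main},
Proposition~\ref{prop:particles}, and Lemmas~\ref{lem:final}
and~\ref{lem:clip}.

We use two standard primitives: computing the prefix sums of $n$ numbers, and
merging two sorted lists of total length $n$. Each takes $O(n)$ work and
memory and $O(\log n)$ depth \citep{jaja1992}. To find $\lambda$, merge the two
sorted halves of $a$. Prefix sums of $m_i$ and $m_ia_i$ along the merged list,
kept separately for the two halves, give every value $\varphi(a_i)$ in $O(1)$
further operations. The function $\varphi$ is nonincreasing and is affine
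between consecutive entries of the list. So we can take the first entry where
$\varphi\le0$ and, if the value there is negative, interpolate with the
preceding entry.

One join therefore costs $O(n)$ work and $O(\log n)$ depth. The $O(\log d)$
levels of the recursion take $O(d\log d)$ work and $O(\log^2d)$ depth in total,
and they can reuse the same $O(d)$ memory. Merge sort performs the initial sort
within the same bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

\begin{proof}
The blocks $y_{1:k}$ and $y_{k+1:n}$ are strictly increasing, so each resolves
itself. Apply Lemma~\ref{lem:clip} with $a=y$. Since
$\varphi(y_{k+1})\ge0\ge\varphi(y_k)$, we may take
$\lambda\in[y_{k+1},y_k]$. By Lemma~\ref{lem:final}, the clipped vector $u$
gives the positions at time $1$, and $u_k=u_{k+1}=\lambda$. Thus
$\{i^\star,\dots,j^\star\}=\{i:u_i=\lambda\}$. Write $c_r=c_r(y,u)$.

\textbf{1.} If $i<i^\star$, then $u$ and $y$ agree on $1,\dots,i$, and
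$u_{i+1}=\min(y_{i+1},\lambda)>u_i$. For $j>i$ we have $c_j\ge0=c_{i-1}$, so
\[
  \avg(y_{i:j})\ge\avg(u_{i:j})>u_i=y_i.
\]
Hence $\rmc(i)=i$.

\textbf{2.} If $i^\star\le i\le k$, then $y_i\ge\lambda$ and
$c_{j^\star}=0\le c_{i-1}$. For every $j$ with $i\le j\le k$, this gives
\[
  \avg(y_{i:j^\star})\le\avg(u_{i:j^\star})=\lambda\le y_i\le\avg(y_{i:j}).
\]
Since $j^\star>k$, the largest minimizer exceeds $k$.
\end{proof}

\end{document}
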